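\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\tZ}{\tilde Z}
\newcommand{\tT}{\tilde T}
\newcommand{\tC}{\tilde C}
\newcommand{\tU}{\tilde U}
\newcommand{\Uc}{U^{c}}
\newcommand{\Fb}{\bar F}
\newcommand{\zb}{\bar z}
\newcommand{\PS}{\dot{\mathcal P}_{S}}
\newcommand{\Ph}{\dot{\mathcal P}_{h}}

\title{A Short Proof of Efficiency for Accelerated Lifetime Models under Length-Biased Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-sectional sampling preserves the form of the accelerated failure time model, but it makes the distribution of the sampled covariates depend on the regression parameter. Roy, Fine and Kosorok showed that ignoring this dependence costs no information when the population covariate distribution is unspecified, even under right censoring. We give a short proof of their theorem, including its formulas for the scores and tangent spaces. The tangent space for the error distribution is found by multiplying one decreasing function by another, and the efficient score is verified by Fubini's theorem. No adjoint operator, martingale theory or known information bound for censored regression is needed. The same argument serves for recurrence times and for length-biased times.

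\medskip
\noindent\textbf{Keywords:} accelerated failure time model, efficient score, length-biased time, recurrence time, tangent space.
\end{abstract}

\tableofcontents

\section{Introduction}

A cross-sectional study enrolls individuals who, on the day of sampling, have passed an initiating event but not yet the terminating one. Long durations are more likely to cover that day, so the sampled duration $T_{\mathrm{LB}}$ is a length-biased version of the population duration $T$. Depending on the design, one records the time elapsed before sampling (the backward recurrence time), the time remaining after it (the forward recurrence time, which may be right censored), or their sum $T_{\mathrm{LB}}$. When initiations are stationary the two recurrence times have the same distribution, and $\tT$ will stand for either.

Suppose that a covariate $Z\in\mathbb R^{p}$ with density $h$ acts on $T$ through the accelerated lifetime model
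\begin{equation}
T=e^{\theta'Z}U, \label{eq:aft}
\end{equation}
where $U>0$ is independent of $Z$ and has density $g$, survival function $S$ and mean $\mu_g$. Then $\tT$ and the sampled covariate $\tZ$ have joint density
\begin{equation}
e^{-\theta'z}f(e^{-\theta'z}t)\,q_\theta(z),\qquad
f(u)=\frac{S(u)}{\mu_g},\qquad
q_\theta(z)=\frac{e^{\theta'z}h(z)}{\int e^{\theta'v}h(v)\,dv}. \label{eq:joint}
\end{equation}
The same holds for $T_{\mathrm{LB}}$ with $f(u)=ug(u)/\mu_g$; see \cite{EKO,EKM,MR}. The sample thus follows an accelerated lifetime model with the original $\theta$. A \emph{naive} analysis fits this model conditionally on the covariates, treating $f$ as an arbitrary density, for example by the method of Zeng and Lin \cite{ZL}. It overlooks two possible sources of information: $q_\theta$ depends on $\theta$, and for recurrence times $f$ is monotone.

For uncensored data, Klaassen, Mokveld and van Es \cite{KME} constructed efficient estimators when $h$ is known or has mean zero. The uncensored information bounds for unspecified $h$ are reported in \cite{EKM} and credited there to Mokveld's thesis. Roy, Fine and Kosorok \cite{RFK} allowed right censoring and proved that the naive efficient score is the efficient score when $h$ is unspecified. Their key lemma finds the tangent space for $S$ by perturbing $g$, computing the resulting score operator and its adjoint, and passing to a limit along a dense class of functions. They then solve a projection equation using martingale covariations. Finally, they transform the solution to the logarithmic scale and match it with the efficient score for censored linear regression in \cite{BKRW}. We know of no other proof for censored data.

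This paper proves the same theorem without those three calculations. We perturb $f$ instead of $g$: a decreasing density stays decreasing when multiplied by a positive decreasing function, and this gives the tangent space at once. Orthogonality is checked by conditioning on the uncensored residual, a device used for uncensored data in \cite[Lemma 2.2]{KME}. One orthogonal decomposition then serves both the full and the naive model, so nothing has to be matched. Section~\ref{sec:eff} contains the proof, and Section~\ref{sec:disc} discusses its scope.

\section{Efficient Scores and Estimation}\label{sec:eff}

Let $\mathcal P$ be the model \eqref{eq:joint} in which $\theta$ ranges over a compact set $\Theta$, $g$ over the densities on $(0,\infty)$ with finite mean, and $h$ over the densities with $\int(1+|z|^2)e^{\theta'z}h(z)\,dz<\infty$ for all $\theta\in\Theta$. The true value $\theta_0$ is interior to $\Theta$. From now on $g$, $S$, $f$, $h$ and $q=q_{\theta_0}$ denote true values. We write $L_2^0(f)$ for the functions in $L_2(f)$ that have mean zero under $f$.

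Following \cite[Section 25.3]{vdV}, a \emph{path} is a submodel indexed by $\eta\in[0,\epsilon)$ that starts at the truth and is differentiable in quadratic mean there. Two-sided paths are treated in Section~\ref{sec:disc}. As in \cite{RFK}, paths are taken in $\mathcal P$ and censoring is applied afterwards. The tangent spaces $\PS$ and $\Ph$ are the closed linear spans of the observed-data scores of paths that move only $S$ and only $h$, respectively. The efficient score is the ordinary score for $\theta$ minus its coordinatewise projection on the closure of $\PS+\Ph$. The \emph{naive model} is \eqref{eq:joint} with $f$ an arbitrary density on $(0,\infty)$ and with a covariate density, known or unspecified, that does not involve $\theta$.

We use two textbook facts about differentiability in quadratic mean.
\begin{itemize}
\item[F1:] If a density $r$ on $\mathbb R$ is locally absolutely continuous and $\int (r')^2/r<\infty$, then the location family $r(\cdot-t)$ is differentiable in quadratic mean at $t=0$, with score $-r'/r\in L_2^0(r)$ \cite[Section 2.1]{BKRW}.
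\item[F2:] If a path of distributions of $Y$ has score $w(Y)$, and $O$ is a fixed measurable function of $Y$, then the induced path for $O$ has score $E\{w(Y)\mid O\}$ \cite[Section 25.5]{vdV}.
\end{itemize}

\subsection{Inference for Recurrence Times}

One observation is $O=(\tT\wedge\tC,\delta,\tZ)$, where $\tC$ is a censoring time and $\delta=I\{\tT\le\tC\}$. Backward recurrence times correspond to $\tC=\infty$. The assumptions are:
\begin{itemize}
\item[A1:] Given $\tZ$, the censoring time is independent of $\tT$;
\item[A2:] The law of $\tC$ given $\tZ$ does not involve $(\theta,S,h)$, and $h$ does not involve $(\theta,S)$;
\item[A3:] $\mu_g=\int S(u)\,du<\infty$;
\item[A4:] $f$ has finite Fisher information for scale, that is, $\int u^2g(u)^2S(u)^{-1}du<\infty$.
\end{itemize}

Put $\tU=e^{-\theta_0'\tZ}\tT$ and $\Uc=e^{-\theta_0'\tZ}\tC$. By \eqref{eq:joint} and A1,
\begin{equation}
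\tU \text{ has density } f \text{ and is independent of } (\tZ,\Uc). \label{eq:ind}
\end{equation}
Let $\Fb(t)=\int_t^\infty f$ and $\lambda=f/\Fb$, and define
\begin{align*}
M(t)&=I\{\tU\le t\}-\int_0^{t\wedge\tU}\lambda(s)\,ds, &
Rb(t)&=b(t)-\frac{\int_t^\infty bf}{\Fb(t)},\\
\phi(u)&=-1-\frac{uf'(u)}{f(u)}=\frac{ug(u)}{S(u)}-1, &
\zb(s)&=E(\tZ\mid \Uc\ge s),
\end{align*}
with $\zb(s)=0$ if $P(\Uc\ge s)=0$. Integrals with respect to $M$ are ordinary Stieltjes integrals.

\begin{thm}[Roy, Fine and Kosorok \cite{RFK}]\label{thm:main}
Let $\tZ$ be bounded and let A1--A4 hold. Then, at $\theta_0$:
\begin{itemize}
\item[(i)] the ordinary score for $\theta$ is $\dot l_\theta=\tZ\int_0^{\Uc}R\phi\,dM+(\tZ-E\tZ)$;
\item[(ii)] $\PS$ is the closure of $\{\dot l_Sb: b\in L_2^0(f)\}$, where $\dot l_Sb=\int_0^{\Uc}Rb\,dM$;
\item[(iii)] $\Ph=\{k(\tZ): k\in L_2(h),\ \int k(z)e^{\theta_0'z}h(z)\,dz=0\}$;
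\item[(iv)] the efficient score for $\theta$, both in $\mathcal P$ and in the naive model, is
\begin{equation}
\tilde l=\int_0^{\Uc}\{\tZ-\zb(s)\}R\phi(s)\,dM(s). \label{eq:eff}
\end{equation}
\end{itemize}
\end{thm}

This is Theorem 2.1 of \cite{RFK}, with three details made precise. First, the closure in (ii) is implicit there, since tangent spaces are closed by definition. Second, A4 is imposed there to make the Fisher information finite, but its formula is misprinted. We use the integral in \cite[condition (C2)]{KME}, which is finite exactly when $\phi\in L_2(f)$. Third, $\phi$ has the opposite sign in \cite{RFK}, whose likelihood rescales time by $e^{(\theta-\theta_0)'z}$ where \eqref{eq:aft} gives the reciprocal. For that likelihood, replace $\phi$ by $-\phi$ in the statement and the proof.

\begin{proof}
\emph{Step 1: scores before censoring.} The error densities allowed by $\mathcal P$ are exactly the nonincreasing absolutely continuous densities on $[0,\infty)$, since any such $f_1$ arises from $g_1=-f_1'/f_1(0)$. Let $b\in L_2^0(f)$ be bounded, nonincreasing and $C^1$. For small $\eta\ge0$ the factor $1+\eta b$ is positive and nonincreasing, so
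\begin{equation}
f_\eta=(1+\eta b)f \label{eq:path}
\end{equation}
is allowed, and this path has score $b(\tU)$. Every compactly supported $C^1$ function is a difference of two bounded nonincreasing $C^1$ functions, obtained by integrating the positive and negative parts of its derivative. After centering, it follows that these $b$ span a dense subspace of $L_2^0(f)$.

Similarly, for bounded $k\in L_2^0(q)$, the path $h_\eta\propto(1+\eta k)h$ turns $q$ into $(1+\eta k)q$ and has score $k(\tZ)$. Conversely, $(\tU,\tZ)$ has density $f(u)q(z)$, and a path in $S$ or in $h$ moves only one factor. The closed spans of the two kinds of scores are therefore exactly $L_2^0(f)$ and $L_2^0(q)$.

Under $\theta$, the density of $\log\tU$ given $\tZ=z$ is $r\{x-(\theta-\theta_0)'z\}$, where $r(x)=e^xf(e^x)$ and $-r'(x)/r(x)=\phi(e^x)$. By F1, A4 and the boundedness of $\tZ$, we have $\phi\in L_2^0(f)$, and the conditional score is $\tZ\phi(\tU)$. The exponential family $q_\theta$ adds the score $\tZ-E\tZ$.

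\emph{Step 2: censoring.} By A1, A2 and F2, the observed scores are the conditional expectations of these scores given $O$. Lemma~\ref{lem:R} below shows that
\begin{equation}
E\{b(\tU)\mid O\}=\dot l_Sb,\qquad b\in L_2^0(f). \label{eq:ce}
\end{equation}
This gives (i), and it gives (ii) because conditional expectation is continuous in $L_2$. Part (iii) holds because $\tZ$ is observed and its boundedness makes $L_2(q)=L_2(h)$.

\emph{Step 3: projection.} Since $\zb$ is bounded, Lemma~\ref{lem:R} provides $b^*\in\{L_2^0(f)\}^p$ with $Rb^*=\zb R\phi$. With $\tilde l$ defined by \eqref{eq:eff}, part (i) becomes
\begin{equation}
\dot l_\theta=\tilde l+\dot l_Sb^*+(\tZ-E\tZ). \label{eq:dec}
\end{equation}
The last two terms lie in $\PS$ and $\Ph$, so it remains to show that $\tilde l$ is orthogonal to both spaces. By \eqref{eq:ce}, $\tilde l=E\{\tZ\phi(\tU)-b^*(\tU)\mid O\}$. Hence $\tilde l$ is a square-integrable function of $O$ with $E(\tilde l\mid\tZ)=0$, and $\tilde l\perp\Ph$.

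Now condition on $\tU$. This fixes $M$ and, by \eqref{eq:ind}, leaves the law of $(\tZ,\Uc)$ unchanged. Fubini's theorem and the definition of $\zb$ give
\[
E(\tilde l\mid\tU)=\int_0^\infty E\bigl[\{\tZ-\zb(s)\}I\{\Uc\ge s\}\bigr]R\phi(s)\,dM(s)=0 .
\]
The interchange is valid because the bracket is bounded and $\int_0^{\tU}|R\phi|\lambda\le\Fb(\tU)^{-1}\int|R\phi|f<\infty$. Thus $E(\tilde l\,\dot l_Sb)=E\{\tilde l\,b(\tU)\}=0$ for all $b\in L_2^0(f)$, and $\tilde l$ is the efficient score in $\mathcal P$.

In the naive model the tangent space for $f$ is again $\PS$, because Step 1 already produced all of $L_2^0(f)$. The score for $\theta$ is \eqref{eq:dec} without its last term. The efficient score is therefore $\tilde l$ there too, whether or not $\Ph$ is part of the nuisance space.
\end{proof}

In particular, if $\tilde I=E(\tilde l\,\tilde l')$ is nonsingular, the two models share the efficient influence function $\tilde I^{-1}\tilde l$. An estimator that is efficient in the naive model is then efficient in $\mathcal P$. Without censoring, $\zb=E\tZ$ and \eqref{eq:eff} reduces to $(\tZ-E\tZ)\phi(\tU)$, in agreement with the bound in \cite{EKM}.

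The lemma used above is classical and has nothing to do with length bias. It is due to Ritov and Wellner \cite{RW} and Efron and Johnstone \cite{EJ}, and \cite{RFK} quote the representation \eqref{eq:ce} from \cite{BKRW}. For completeness we derive it from the product rule.

\begin{lem}\label{lem:R}
For any density $f$ on $(0,\infty)$, $R$ is an isometry of $L_2^0(f)$ onto $L_2(f)$. Under \eqref{eq:ind}, the identity \eqref{eq:ce} holds.
\end{lem}

\begin{proof}
We work on the interval $[0,\tau)$ where $\Fb>0$. Suppose that $b=a-A$, where $A(t)=\int_0^ta\lambda$. Then $(\Fb A)'=bf$ and $(\Fb A^2)'=(a^2-b^2)f$, so
\begin{equation}
\Fb(t)A(t)=\int_0^tbf,\qquad \int_0^ta^2f=\int_0^tb^2f+\Fb(t)A(t)^2. \label{eq:prod}
\end{equation}

Given $b\in L_2^0(f)$, define $A$ by the first identity, so that $A(t)=-E\{b(\tU)\mid\tU>t\}$. Then $A'=(b+A)\lambda$, and \eqref{eq:prod} applies with $a=b+A=Rb$. By the Cauchy--Schwarz inequality, $\Fb(t)A(t)^2\le\int_t^\infty b^2f\to0$ as $t\uparrow\tau$. Hence $R$ is an isometry. Moreover,
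\[
\int_0^{\Uc}a\,dM=\delta a(\tU)-A(\tU\wedge\Uc)=\delta b(\tU)-(1-\delta)A(\Uc),
\]
which equals $E\{b(\tU)\mid O\}$ by \eqref{eq:ind}.

Given instead $a\in L_2(f)$, put $b=a-A$. The second identity shows that $b\in L_2(f)$ and that $\Fb A^2$ is bounded, so $\Fb(t)A(t)\to0$ as $t\uparrow\tau$. The first identity now gives $\int bf=0$ and $Rb=b+A=a$.
\end{proof}

\subsection{Inference for Length-Biased Times}

Now let $T_{\mathrm{LB}}$ take the place of $\tT$, and define $\lambda$, $M$, $R$ and $\phi=-1-uf'/f$ from $f(u)=ug(u)/\mu_g$. This gives $\phi(u)=-2-ug'(u)/g(u)$, in agreement with \cite{EKM}. Finite Fisher information in A4 now means that $g$ is locally absolutely continuous on $(0,\infty)$ and $\phi\in L_2(f)$. The next result is Theorem 2.2 of \cite{RFK}, except that the statement there keeps the recurrence-time expression for $\phi$, which has to be recomputed.

\begin{thm}\label{thm:lb}
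With these definitions, Theorem~\ref{thm:main} holds for length-biased times.
\end{thm}

\begin{proof}
Apart from A4, the form of $f$ was used only to check that the path \eqref{eq:path} stays in the model. Here it arises from $g_\eta\propto(1+\eta b)g$.
\end{proof}

\section{Discussion}\label{sec:disc}

Step 1 explains why the naive analysis loses nothing. The effect of $\theta$ on the covariate distribution can be reproduced by moving $h$, and the monotonicity of $f$ does not reduce the closed span of its scores. The second point has a precedent in Tripathi's result \cite{Tri} that monotonicity of the nuisance function does not improve the information bound in a partially linear model. Both points are settled before censoring. By F2, therefore, $\mathcal P$ and the naive model with unspecified covariate density have the same efficient score whenever $O$ is a fixed measurable function of $(\tT,\tC,\tZ)$. This covers rounded durations and current status data, although formula \eqref{eq:eff} is specific to right censoring.

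Some authors require paths to be defined for $\eta$ of both signs. If $S$ is strictly decreasing where it is positive, one change in Step 1 meets this requirement. Take $b=\psi(S)$, where $\psi$ is a polynomial whose constant term is chosen so that $\int bf=0$. The map $x\mapsto x\{1+\eta\psi(x)\}$ is increasing on $[0,1]$ for small $|\eta|$, so \eqref{eq:path} is nonincreasing for either sign of $\eta$. These $b$ are dense in $L_2^0(f)$ by the Weierstrass theorem, because $S$ is one-to-one on $\{f>0\}$. The paths for $h$, and those in Theorem~\ref{thm:lb}, are two-sided already.

Without strict monotonicity, the two-sided version of Theorem~\ref{thm:main} is false in general. Suppose that $S$ is constant and positive on an interval. On that interval $(f_\eta^{1/2}-f^{1/2})/\eta$ is nonincreasing for $\eta>0$ and nondecreasing for $\eta<0$, so every two-sided score is constant there. For example, let $\theta_0=0$, let $U-1$ be standard exponential, let $\tZ$ be uniform on $(-1,1)$, and let $\tC=1/2$ if $\tZ>0$ and $\tC=\infty$ otherwise. On the event $\{\tZ<0,\ \tU<1\}$, every element of the two-sided nuisance space is a function of $\tZ$ alone. But $\dot l_\theta-\tilde l=b^*(\tU)+\tZ$ on this event. Since $\lambda(s)=1/(2-s)$ and $R\phi(s)=-2/(2-s)$ on $(0,1)$, we find $b^*=0$ on $(0,1/2)$ and $b^*=2/3$ on $(1/2,1)$. Thus both (ii) and (iv) would fail. Lemma 2.1 of \cite{RFK}, whose paths are two-sided, tacitly needs strict monotonicity for the same reason. With one-sided paths the theorem holds under the stated assumptions alone.

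Finally, A1 is a real restriction for length-biased times. If only the forward part of $T_{\mathrm{LB}}$ can be censored, the event time and the censoring time share the backward recurrence time and are generally dependent. That design is covered neither by the theorems of \cite{RFK} nor by the proof given here.

\end{document}
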